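\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Mn}{\widehat{\mathrm{M}}_n}
\newcommand{\md}{\operatorname{mid}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\seg}{\operatorname{seg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the uniqueness and consistency of an affine equivariant spatial-type median for random intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $d_\theta$-median of a random interval depends on a weight $\theta$ and on the coordinates used to describe intervals. We remove both dependencies by measuring the angles in the equation of the spatial median with the distribution of the data. The resulting median is a zero of Blumen's bivariate sign statistic. It is affine equivariant and is determined by directions alone. For every planar distribution that gives no mass to lines, we show that the zeros form a nonempty compact convex set, that this set is a single point if the support is connected, and that the sample medians converge to it almost surely. Every zero has halfspace depth at least $1/3$ and simplicial depth at least $2/9$. The estimator is asymptotically normal, with or without symmetry, if the density is positive and continuous on an open convex set, vanishes elsewhere and satisfies a mild upper bound. If the distribution is also elliptical, the estimator is at least as efficient as every $d_\theta$-median.
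\end{abstract}

\section{Introduction}

Many measurements are recorded as ranges rather than as numbers. Daily temperatures, price quotes, imprecise survey answers and summaries of large databases are common examples. Methods for such interval-valued data are available for regression (e.g.\ Blanco-Fern\'andez \emph{et al.}\ 2011), testing (e.g.\ Montenegro \emph{et al.}\ 2008), clustering (e.g.\ D'Urso and Giordani 2006) and descriptive analysis (see Billard and Diday 2003).

The standard location measure for a random interval is the mean of Aumann (1965), which a single outlier can move arbitrarily far. A robust alternative is the $d_\theta$-median (Sinova \emph{et al.}\ 2013), that is, the spatial median for the metric of Bertoluzza \emph{et al.}\ (1995). Sinova and Van Aelst (2014) proved its strong consistency by means of the conditions of Huber (1967), and proposed hypothesis testing as the next step.

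The median of a real variable has two basic properties. It needs no metric, and it is \emph{sign-based}: it stays in place when observations move along the rays that emanate from it. The second property is the source of exact sign tests. The $d_\theta$-median has the second property but not the first, since its value depends on the weight $\theta$ given to spreads against mid-points. Componentwise medians do not avoid the problem, because they change when mid-point and spread are replaced by infimum and supremum. One would like a median that is both sign-based and affine equivariant, and that is unique and asymptotically normal, as the $d_\theta$-median is.

This is an old difficulty for bivariate data in general. The median of Tukey (1975) is sign-based and affine equivariant, but at symmetric distributions its limit is the solution of a max--min problem for a Gaussian process (Nolan 1999; Mass\'e 2002). The simplicial median of Liu (1990) is asymptotically normal under angular symmetry (Arcones \emph{et al.}\ 1994), but it need not be unique otherwise. Hettmansperger and Randles (2002) estimate the metric jointly with the spatial median; no general uniqueness theorem is available for their equations (see Oja 2010). The median of Oja (1983) is not sign-based, and its breakdown point tends to zero (Niinimaa \emph{et al.}\ 1990). Spatial medians standardized by a preliminary scatter matrix are in general not sign-based either, and the quarter median of Baringhaus and Gr\"ubel (2022) is not affine equivariant.

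In this paper we obtain all four properties by inverting the sign test of Blumen (1958). The null distribution and local power of this test are well understood (Oja and Nyblom 1989; Brown \emph{et al.}\ 1992), and the inversion of tests goes back to Hodges and Lehmann (1963). Our contribution is the global behaviour of the statistic as a function of the hypothesized centre. It is not given as the gradient of a convex criterion, and its individual terms are not monotone. Nevertheless, we show that along every line one of its components is monotone. For distributions that give no mass to lines, this yields existence, uniqueness when the support is connected, and a distribution-free error bound. Asymptotic normality follows under a density condition. As far as we know, no other affine equivariant sign-based median has been shown to be unique and asymptotically normal on such a class, which contains both symmetric and asymmetric distributions. The new median also achieves the constant $1/3$ of the centerpoint theorem (Rado 1946) and the constant $2/9$ of Boros and F\"uredi (1984). Its guaranteed breakdown point is $1/3$, against $1/2$ for the $d_\theta$-median. The arguments use that an interval has exactly two coordinates.

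Section 2 defines the median and establishes its equivariance. Existence, uniqueness and depth are treated in Section 3, consistency in Section 4, and the asymptotic distribution and tests in Section 5. Section 6 contains some closing comments.

\section{The Blumen median of a random interval}

We identify a nonempty compact interval $K$ with the complex number $\md K+i\spr K$, formed from its mid-point and its radius. A random interval $X$ is then a random point of the closed upper half-plane, and
$$d_\theta(x,y)=\sqrt{(\re(x-y))^2+\theta\,(\im(x-y))^2},\qquad\theta>0.$$
The $d_\theta$-median minimizes $E[d_\theta(X,m)-d_\theta(X,0)]$ over $m$. We work with arbitrary distributions on $\mathbb C=\mathbb R^2$ and write $\langle x,y\rangle=\re(x\bar y)$. Theorem \ref{depth} will show that the median of a random interval is again an interval. A distribution is called \emph{regular} if it gives mass zero to every line.

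Let $X$ have distribution $P$. Fix a point $m$ and a unit vector $u$, and call $m+\mathbb Ru$ the \emph{reference line}. Every $x\ne m$ can be written uniquely as
$$x=m+\sigma re^{i\alpha}u,\qquad r>0,\quad\alpha\in[0,\pi),\quad\sigma\in\{-1,1\}.$$
For $x=m$ put $(\alpha,\sigma)=(0,1)$. When no argument is shown, $\alpha$ and $\sigma$ are evaluated at $X$. For $t\in[0,\pi]$ let
$$F_\pm(t)=P(\alpha\le t,\ \sigma=\pm1),\qquad G=F_++F_-,\qquad S=F_+-F_-.$$
The spatial median of a regular distribution solves $E[\sigma e^{i\alpha}]=0$. We replace the angle $\alpha$ by its rank $\pi G(\alpha)$ and set
\begin{equation}\label{B}
B_P(m,u)=E\big[\sigma e^{i\pi G(\alpha)}\big]=\int e^{i\pi G}\,dS.
\end{equation}
Let $P_n$ be an empirical distribution with distinct angles, and let $\sigma_{(k)}$ be the sign of the observation with the $k$th smallest angle. Then
$$B_{P_n}(m,u)=\frac1n\sum_{k=1}^n\sigma_{(k)}e^{i\pi k/n},$$
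and $2n|B_{P_n}(m,u)|^2$ is the statistic of Blumen (1958).

Suppose now that $P$ is regular. Then $F_\pm$ are continuous and $G(\alpha)$ is uniform on $[0,1]$. Since $|S(t)-S(t')|\le|G(t)-G(t')|$, there is a unique $1$-Lipschitz function $W$ on $[0,1]$ with $S=W\circ G$. It satisfies $W(0)=0$ and
\begin{equation}\label{W}
B_P(m,u)=\int_0^1e^{i\pi s}W'(s)\,ds=-W(1)-i\pi\int_0^1e^{i\pi s}W(s)\,ds.
\end{equation}
Turn the reference line through an angle $\beta\in[0,\pi]$. The rank $G(\alpha)$ of a point with $\alpha>\beta$ decreases by $G(\beta)$. The rank of a point with $\alpha<\beta$ increases by $1-G(\beta)$, and its sign changes. Hence
\begin{equation}\label{rot}
B_P(m,e^{i\beta}u)=e^{-i\pi G(\beta)}B_P(m,u).
\end{equation}
In particular, the modulus does not depend on $u$, and we denote it by $|B_P(m)|$.

\begin{definition}\label{d1}
Let $X$ have a regular distribution $P$. A \emph{Blumen median} of $X$ is a point $m$ with $|B_P(m)|=0$. The set of these points is denoted by $\M[X]$ or $\M[P]$.
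\end{definition}

An empirical distribution is not regular, and its statistic may jump over zero. We resolve such ties by perturbation.

\begin{definition}\label{d2}
For an arbitrary distribution $Q$, the set $\M[Q]$ consists of all limits of points $m_k\in\M[Q_k]$, where the $Q_k$ are regular and converge weakly to $Q$. The \emph{sample Blumen medians} are the elements of $\M[P_n]$.
\end{definition}

The next lemma shows that the two definitions agree for regular distributions.

\begin{lemma}\label{stab}
Let $F_\pm$ correspond to $(P,m,u)$ and $\tilde F_\pm$ to $(Q,\tilde m,\tilde u)$, where $P$ is regular and $Q$ is arbitrary. Then
$$|B_Q(\tilde m,\tilde u)-B_P(m,u)|\le15\max_\pm\|\tilde F_\pm-F_\pm\|_\infty.$$
Moreover, $B_{Q_k}(m_k,u_k)\to B_P(m,u)$ whenever $Q_k\to P$ weakly and $(m_k,u_k)\to(m,u)$.
\end{lemma}

\begin{proof}
Since $G$ is continuous, integration by parts shows that $B_Q(\tilde m,\tilde u)-B_P(m,u)$ equals
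\begin{equation}\label{dec}
\int(e^{i\pi\tilde G}-e^{i\pi G})\,d\tilde S-(\tilde S-S)(\pi)-i\pi\int(\tilde S-S)e^{i\pi G}\,dG.
\end{equation}
This gives the inequality with the constant $2\pi+2+2\pi<15$. The sets that define $F_\pm(t)$ are sectors with $P$-null boundaries. So the functions corresponding to $(Q_k,m_k,u_k)$ converge pointwise to $F_\pm$. The convergence is uniform, because they are monotone and the limits are continuous.
\end{proof}

\begin{proposition}\label{equi}
Let $X$ have any distribution.
\begin{itemize}
\item[(a)] $\M[\varphi(X)]=\varphi(\M[X])$ for every invertible affine map $\varphi$ of $\mathbb R^2$.
\item[(b)] If $m\in\M[X]$ and $R>0$ is a random variable, possibly dependent on $X$, then $m\in\M[m+R(X-m)]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) It suffices to consider regular distributions. An affine map that preserves orientation preserves the signs and the order of the angles, provided the reference line is mapped too. So it leaves (\ref{B}) unchanged. Reflection in the reference line almost surely replaces $(\sigma,G(\alpha))$ by $(-\sigma,1-G(\alpha))$, which conjugates (\ref{B}).

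(b) Let $m=0$. After translations, there are regular $X_k\to X$ in distribution with $0\in\M[X_k]$. Realize them together with $(X,R)$ so that $X_k\to X$ almost surely. Let $\xi_k$ be uniform on $[1,1+1/k]$ and independent of these variables. Then $\xi_kRX_k$ is regular, has the same angle and sign about $0$ as $X_k$, and converges to $RX$.
\end{proof}

Thus $\M[\gamma\cdot X+K]=\gamma\cdot\M[X]+K$ in interval arithmetic, for every $\gamma\neq0$ and every interval $K$. Moreover, the coordinates $(\md,\sqrt\theta\spr)$, for any $\theta$, and $(\inf,\sup)$ all give the same median.

\section{Existence and uniqueness of the Blumen median}

Let $\seg(a,b)$ be the closed segment joining two points of the plane. For independent $X,X'$ with distribution $P$, put
$$\rho_P(a,b)=\Pr\big(\seg(X,X')\cap\seg(a,b)\neq\emptyset\big).$$
The following monotonicity property is the basis of the paper.

\begin{lemma}\label{mono}
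Let $P$ be regular, $a\ne b$, $u=(b-a)/|b-a|$ and $\rho=\rho_P(a,b)$. Then
$$2\rho^{3/2}\le\re\big(B_P(a,u)-B_P(b,u)\big)\le|B_P(a,u)-B_P(b,u)|\le\pi\rho.$$
\end{lemma}

\begin{proof}
We may assume that $a<b$ are real and $u=1$. For a real centre $m$ and $x=x_1+ix_2$ with $x_2\ne0$, the sign $\sigma(x)$ is that of $x_2$, and
\begin{equation}\label{cot}
\cot\alpha(x)=\frac{x_1-m}{x_2}.
\end{equation}
When $m$ moves from $a$ to $b$, the angles increase above the axis and decrease below it. Indicating the centre by a superscript, we get $F^b_+\le F^a_+$ and $F^b_-\ge F^a_-$.

Fix $s\in[0,1]$ and choose $t,t'$ with $G^a(t)=G^b(t')=s$.
\begin{itemize}
\item If $t'\le t$, then $W^b(s)=2F^b_+(t')-s\le2F^a_+(t)-s=W^a(s)$.
\item If $t'\ge t$, then $W^b(s)=s-2F^b_-(t')\le s-2F^a_-(t)=W^a(s)$.
\end{itemize}
Therefore $D=W^a-W^b$ is nonnegative. It is $2$-Lipschitz and vanishes at $0$. It also vanishes at $1$, since $W(1)=E\sigma$ for both centres. By (\ref{W}),
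\begin{equation}\label{diff}
B_P(a,u)-B_P(b,u)=-i\pi\int_0^1e^{i\pi s}D(s)\,ds.
\end{equation}

We claim that $\int_0^1D=\rho$. Let $p=P(\sigma=1)$ and $q=1-p$, and let $(\alpha',\sigma')$ belong to $X'$. Ties have probability zero, so
$$\int_0^1W(s)\,ds=E\big[\sigma1\{\alpha<\alpha'\}\big]=\frac{p^2-q^2}2-pq+2\Pr(\sigma=1,\ \sigma'=-1,\ \alpha<\alpha').$$
By (\ref{cot}), the last event says that $X$ is above the axis, $X'$ is below it, and $\seg(X,X')$ crosses it to the right of $m$. Its probability decreases by $\rho/2$ when $m$ moves from $a$ to $b$. This proves the claim, and with (\ref{diff}) the upper bound.

For the lower bound let $y(s)=\min(s,1-s)$. We have $\sin\pi s\ge2y(s)$. Also $D\le2y$, so that $\int_{\{y\le\tau\}}D\le2\tau^2$. The real part of (\ref{diff}) is therefore
$$\pi\int_0^1\sin(\pi s)D(s)\,ds\ge2\pi\int_0^\infty\!\!\int_{\{y>\tau\}}D(s)\,ds\,d\tau\ge2\pi\int_0^{\sqrt{\rho/2}}(\rho-2\tau^2)\,d\tau=\frac{2\sqrt2\,\pi}3\rho^{3/2},$$
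and the last constant exceeds $2$.
\end{proof}

\begin{theorem}\label{main}
Let $P$ be regular.
\begin{itemize}
\item[(a)] $\M[P]$ is nonempty, compact and convex.
\item[(b)] If $a\in\M[P]$, then $\M[P]=\{b:\rho_P(a,b)=0\}$.
\item[(c)] If the support of $P$ is connected, the Blumen median is unique.
\item[(d)] For $0\le r<2/\pi$, the set $\{m:|B_P(m)|\le r\}$ is compact and connected.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with two consequences of (\ref{W}). Let $q=P(\sigma=-1)$ be the mass to the right of the directed reference line. Since $1-W'\ge0$ and $\int_0^1(1-W')=2q$,
\begin{equation}\label{far}
|B_P(m)|\ge\int_0^1\sin(\pi s)W'(s)\,ds\ge\frac2\pi-2q.
\end{equation}
Hence $\liminf_{|m|\to\infty}|B_P(m)|\ge2/\pi$. By Lemma \ref{stab}, $\M[P]$ and the sets in (d) are compact. Also, every open half-plane whose boundary contains a median has positive mass.

Next, move the centre to $m+Ru$ and let $R\to\infty$. By (\ref{cot}), $F_-(\pi/2)\to q$ and $F_+(\pi/2)\to0$, so $W(q)\to-q$. As $W$ is $1$-Lipschitz with $W(0)=0$ and $W(1)=1-2q$, it converges uniformly to $|s-q|-q$. Thus
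\begin{equation}\label{lim}
\lim_{R\to\infty}\re B_P(m+Ru,u)=-\frac2\pi\sin(\pi q).
\end{equation}

\emph{Existence.} Take as origin an interior point of the convex hull of the support. Then $0<q<1$ for every line through the origin. The sets $\{u:\re B_P(Ru,u)<0\}$ are open, increase with $R$ by Lemma \ref{mono}, and cover the unit circle by (\ref{lim}). So there is $R>0$ such that
\begin{equation}\label{in}
\re B_P(Ru,u)<0\quad\text{for all unit vectors }u.
\end{equation}
Suppose that $\M[P]$ is empty. By (\ref{rot}), the argument of $B_P(m,e^{i\beta})$ is continuous and nonincreasing in $\beta$, and it drops by $\pi$ over each half turn. Hence $C_m=\{u:\re B_P(m,u)>0\}$ is a nonempty open arc of length at most $\pi$. The vector
$$w(m)=\int_0^{2\pi}\big(\re B_P(m,e^{i\beta})\big)^+e^{i\beta}\,d\beta$$
is continuous in $m$ and nonzero, and its direction lies in $C_m$. By Brouwer's theorem, the map $m\mapsto Rw(m)/|w(m)|$ has a fixed point in the disc $\{|m|\le R\}$. This point is of the form $Ru$ with $u\in C_{Ru}$, which contradicts (\ref{in}).

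\emph{Part (b) and convexity.} Part (b) follows from the two bounds in Lemma \ref{mono} and from $\rho_P(a,a)=0$. If $a,b\in\M[P]$ and $c\in\seg(a,b)$, then $\rho_P(a,c)\le\rho_P(a,b)=0$, so $c\in\M[P]$.

\emph{Part (c).} Suppose that $a\ne b$ are medians. Their mid-point $c$ is a median too. It suffices to find two support points, strictly on opposite sides of the line $ab$, whose segment crosses that line strictly between $a$ and $b$. All nearby pairs then do the same, so $\rho_P(a,b)>0$, contrary to (b).
\begin{itemize}
\item Suppose $c$ is in the support. As the line is null, a sequence of support points converges to $c$ strictly from one side. The other side has positive mass. Joining these points to a fixed support point there gives crossings that converge to $c$.
\item Suppose $c$ is not in the support. The directions from $c$ to the support form a connected subset of the circle. By (\ref{far}), it is not contained in a closed half circle. It therefore contains two opposite directions that are not parallel to $b-a$, and these give a segment through $c$.
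\end{itemize}

\emph{Part (d).} Let $a$ minimize $|B_P|$ on a connected component of the set, and suppose that $\delta=|B_P(a)|>0$. By (\ref{rot}) we can choose $u$ with $B_P(a,u)=\delta$. The function $\rho(t)=\rho_P(a,a+tu)$, $t\ge0$, is continuous and nondecreasing, with $\rho(0)=0$. It is not identically zero, by (\ref{lim}) and Lemma \ref{mono}. The same lemma gives
$$|B_P(a+tu)|^2\le\delta^2-4\delta\rho(t)^{3/2}+\pi^2\rho(t)^2.$$
If we follow the ray until $\rho(t)$ is positive but small, we stay in the component and strictly decrease $|B_P|$, a contradiction. So every component meets the convex set $\M[P]$, and there is only one component.
\end{proof}

We turn to the depth of the median. The proof uses the inequalities of Bohr (1935) and Favard (1936) in the following form. Let $h$ be a real function of period $2$ whose Fourier coefficients at $e^{i\pi ks}$ vanish for $|k|<N$. Then
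\begin{equation}\label{BF}
\|h\|_\infty\le\frac1{2N}\ \text{ if $h$ is $1$-Lipschitz},\qquad\|h\|_\infty\le\frac1{8N^2}\ \text{ if $h'$ is $1$-Lipschitz}.
\end{equation}
The description of bivariate sign statistics through a rotating half-plane, including a sample form of (\ref{simp}) below, goes back to Oja and Nyblom (1989).

\begin{theorem}\label{depth}
For every distribution $P$, the set $\M[P]$ is nonempty, and each $m\in\M[P]$ has the following properties.
\begin{itemize}
\item[(a)] Every closed half-plane containing $m$ has probability at least $1/3$.
\item[(b)] The convex hull of three independent observations contains $m$ with probability at least $2/9$.
\end{itemize}
In particular, $m$ lies in the closed convex hull of the support of $P$.
\end{theorem}

\begin{proof}
Assume first that $P$ is regular. Put $H(s)=W(1)/2-W(s)$ on $[0,1]$. The half-plane to the left of the line through $m$ with direction $e^{i\beta}u$ has mass
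$$P(\sigma=1)-S(\beta)=\tfrac12+H(G(\beta)),\qquad0\le\beta\le\pi.$$
Since $H(1)=-H(0)$, the rule $H(s+1)=-H(s)$ extends $H$ to a $1$-Lipschitz function of period $2$. Its even Fourier coefficients vanish. By (\ref{W}), the equation $B_P(m,u)=0$ says that those of order $\pm1$ vanish too. So (\ref{BF}) applies with $N=3$ and gives $|H|\le1/6$. This proves (a).

Almost surely, a triangle misses $m$ if and only if, for one of its vertices, the other two lie to the left of the line directed from $m$ to that vertex. At most one vertex has this property. The probability of missing $m$ is thus $3E[(1/2+\sigma H(G(\alpha)))^2]$. As $E[\sigma H(G(\alpha))]=-\int_0^1HH'=0$, the probability in (b) equals
\begin{equation}\label{simp}
\frac14-3\int_0^1H(s)^2\,ds.
\end{equation}
By (\ref{BF}), the periodic primitive of $H$ with mean zero is bounded by $1/72$. Hence $\int_I|H|\le1/36$ on every component $I$ of $\{H\ne0\}$. For $y\geq0$ let $\Lambda(y)=\int_I(|H|-y)^+$, and let $\ell(y)$ be the length of $\{s\in I:|H(s)|>y\}$. The Lipschitz property gives $\Lambda\le\ell^2/4$. So $\Lambda'=-\ell\le-2\sqrt\Lambda$ almost everywhere, and $\sqrt{\Lambda(y)}\le(\sqrt{\Lambda(0)}-y)^+$. It follows that
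$$\int_IH^2=2\int_0^\infty\Lambda(y)\,dy\le\frac23\Lambda(0)^{3/2}\le\frac{\Lambda(0)\,|I|}3\le\frac{|I|}{108}.$$
Summing over a period of $H^2$, we see that (\ref{simp}) is at least $1/4-1/36=2/9$.

For arbitrary $P$, take regular $X_k\to X$ in distribution and $m_k\in\M[X_k]$. By (a) and tightness, the $m_k$ are bounded, so $\M[P]\ne\emptyset$. Whenever such $m_k$ converge to $m$, we have $X_k-m_k\to X-m$ in distribution. Both bounds concern closed sets, so they pass to the limit by the portmanteau theorem.
\end{proof}

No other choice of point can improve either constant for all $P$. Three equal atoms show this for (a); for (b) see Bukh \emph{et al.}\ (2010). Part (a) also controls the finite sample breakdown point of Donoho and Huber (1983).

\begin{corollary}
If fewer than $n/3$ observations of an arbitrary sample are replaced, every sample Blumen median stays in the convex hull of the remaining ones. The breakdown point is thus at least $\lceil n/3\rceil/n$.
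\end{corollary}

\begin{proof}
Every closed half-plane containing the median contains at least $n/3$ observations, and hence one that was not replaced.
\end{proof}

\section{Consistency of the sample Blumen median}

From now on, $X_1,X_2,\ldots$ are independent with a regular distribution $P$, and $P_n$ is the empirical distribution of the first $n$.

\begin{lemma}\label{near}
Almost surely, $|B_{P_n}(m,1)|\le20/n$ for all $n$ and all $m\in\M[P_n]$.
\end{lemma}

\begin{proof}
Almost surely the observations are distinct, no three are collinear, and no three lines through disjoint pairs of them meet in a point. Indeed, given the other observations involved, each of these coincidences confines the last one to a line.

Call an observation exceptional if it lies on the reference line through $m$ or shares its angle with another observation. If $m$ is an observation, at most two are exceptional. Otherwise, at most two lines through $m$ contain two observations, and at most five observations are exceptional.

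Take $Q_k$ and $m_k$ as in Definition \ref{d2}, and $Y_k\sim Q_k$ with $Y_k\to Y\sim P_n$ almost surely. Let $\alpha_k,\sigma_k,G_k$ correspond to $(Q_k,m_k,1)$ and $\alpha,\sigma,G$ to $(P_n,m,1)$. Suppose $Y$ is not exceptional. Then $\sigma_k(Y_k)\to\sigma(Y)$. For an independent copy $(Y_k',Y')$, the indicator of $\alpha_k(Y'_k)\le\alpha_k(Y_k)$ converges to that of $\alpha(Y')\le\alpha(Y)$, unless $Y'=Y$ or $Y'$ is on the reference line. Hence
$$\limsup_k|G_k(\alpha_k(Y_k))-G(\alpha(Y))|\le3/n.$$
Since $B_{Q_k}(m_k,1)=0$, formula (\ref{B}) gives $|B_{P_n}(m,1)|\le(3\pi+2\cdot5)/n<20/n$.
\end{proof}

In the rest of the paper, $\Mn$ is any point such that
\begin{equation}\label{root}
|B_{P_n}(\Mn,1)|\le20/n.
\end{equation}
By Theorem \ref{depth} and Lemma \ref{near}, this covers every sample Blumen median and every minimizer of Blumen's statistic. The statistic takes finitely many values, and each evaluation requires one sorting of the angles. If the choice of $\Mn$ is not measurable, probabilities are understood as outer probabilities.

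\begin{theorem}\label{cons}
Let $P$ be regular. For every $\theta>0$,
$$\lim_{n\to\infty}\ \min_{m\in\M[P]}d_\theta(\Mn,m)=0\quad\text{almost surely}.$$
In particular, $\Mn$ is strongly consistent for the unique median if the support is connected. Moreover, there is an absolute constant $C$ such that, for all regular $P$, $n\ge1$ and $t>0$,
$$\Pr\Big(\sup_{m\in\M[P]}\rho_P(m,\Mn)>C\Big(\frac{1+t}n\Big)^{1/3}\Big)\le e^{-t}.$$
\end{theorem}

\begin{proof}
Let $\Delta_n$ be the supremum of $|P_n-P|$ over the intersections of at most three open or closed half-planes. This is a Vapnik--Chervonenkis class, so $\Delta_n\to0$ almost surely and $E\Delta_n\le C_0/\sqrt n$ with $C_0$ absolute (van der Vaart and Wellner 1996, Sections 2.4, 2.6 and 2.14). The class contains all sectors that define $F_\pm(s)$ for $s<\pi$. Lemma \ref{stab} and (\ref{root}) therefore give
\begin{equation}\label{small}
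|B_P(\Mn)|\le15\Delta_n+20/n.
\end{equation}
By continuity and (\ref{far}), $|B_P|$ is bounded away from zero outside every neighbourhood of $\M[P]$. This proves the convergence.

By Lemma \ref{mono}, $2\rho_P(m,\Mn)^{3/2}\le|B_P(\Mn)|$ for all $m\in\M[P]$. By the bounded differences inequality, $\Delta_n\le C_0/\sqrt n+\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$. Inserting this in (\ref{small}) gives the last assertion.
\end{proof}

\section{Asymptotic distribution of the sample Blumen median}

We use the following condition, which involves neither symmetry nor moments.

\medskip
\noindent\emph{Assumption (D).} $P$ has a density $f$ that is positive and continuous on an open convex set $U$, vanishes outside $U$, and satisfies $f(x)\le c(1+|x|)^{-1-\varepsilon}$ for some $c,\varepsilon>0$.
\medskip

Under (D), the median $m$ is unique by Theorem \ref{main} and lies in $U$ by Theorem \ref{depth}. Let $\alpha,\sigma,F_\pm,G$ correspond to $(P,m,1)$, and put
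$$V=\frac{X-m}{|X-m|},\qquad Z=\sigma e^{i\pi G(\alpha)},\qquad g(y,v)=\int_0^\infty f(y+rv)\,dr.$$
Define a real-linear map $A$ of the plane and a bounded function $\psi$ by
\begin{align}
Ah&=2\pi\,E\big[g(m,-V)\,\langle h,iV\rangle\,iZ\big],\label{A}\\
\psi(x)&=-\sigma(x)+2\pi i\,E\big[Z\,1\{\sigma(X)=-\sigma(x),\ \alpha(X)\ge\alpha(x)\}\big].\label{psi}
\end{align}
Let $\Gamma$ be the covariance matrix of $\psi(X)$, regarded as a vector in $\mathbb R^2$.

\begin{theorem}\label{clt}
Under Assumption (D), the matrices $A$ and $\Gamma$ are nonsingular, and
$$\sqrt n(\Mn-m)=\frac1{\sqrt n}\sum_{j=1}^nA^{-1}\big(\psi(X_j)-E\psi(X)\big)+o_P(1).$$
Hence $\sqrt n(\Mn-m)$ converges in distribution to $N_2(0,A^{-1}\Gamma A^{-\top})$.
\end{theorem}

\begin{proof}
\emph{Step 1: differentiation with respect to $F_\pm$.} Let $\tilde F_\pm$ run through a sequence of pairs of sub-distribution functions with total mass one. Suppose that $(\tilde F_\pm-F_\pm)/\epsilon\to\eta_\pm$ uniformly, where $\epsilon\to0$ and $\eta_\pm$ are continuous. Then $(e^{i\pi\tilde G}-e^{i\pi G})/\epsilon$ converges uniformly to the continuous function $i\pi e^{i\pi G}(\eta_++\eta_-)$. The measures $d\tilde S$ have total variation at most one and converge weakly to $dS$. So (\ref{dec}), divided by $\epsilon$, converges to
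\begin{align*}
L(\eta)&=i\pi\int e^{i\pi G}(\eta_++\eta_-)\,dS-(\eta_+-\eta_-)(\pi)-i\pi\int e^{i\pi G}(\eta_+-\eta_-)\,dG\\
&=-(\eta_+-\eta_-)(\pi)+2\pi i\,E\big[Z\,\eta_{-\sigma}(\alpha)\big].
\end{align*}
Thus (\ref{B}) is Hadamard differentiable, tangentially to the continuous functions. The derivative $L$ is continuous on all bounded measurable pairs. For $\eta_\pm(t)=1\{\alpha(x)\le t,\ \sigma(x)=\pm1\}$ it equals $\psi(x)$. This step uses only the regularity of $P$.

\emph{Step 2: differentiation with respect to the centre.} A ray from a point of $U$ meets the boundary of $U$ at most once. By dominated convergence, $g$ is continuous for $y\in U$ and $|v|=1$, and it is positive there. When a sector with apex $m$ is translated by $h$, its boundary ray with direction $v$ sweeps a half-strip of signed mass
$$\langle h,iv\rangle\int_0^1g(m+\tau h,v)\,d\tau.$$
Put $k_h(v)=\langle h,iv\rangle g(m,v)$. It follows that, uniformly in $t$,
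\begin{equation}\label{shift}
F^{m+h}_\pm(t)-F_\pm(t)=\kappa^h_\pm(t)+o(|h|),\qquad\kappa^h_\pm(t)=k_h(\pm e^{it})-k_h(\pm1).
\end{equation}
Since $EZ=0$ and $E[\sigma Z]=\int_0^1e^{i\pi s}ds=2i/\pi$, we have $E[Z1\{\sigma=\pm1\}]=\pm i/\pi$. The terms with $k_h(\pm1)$ in $L(\kappa^h)$ therefore cancel, and
$$L(\kappa^h)=2\pi i\,E[Z\,k_h(-V)]=-Ah.$$
By Step 1,
\begin{equation}\label{der}
B_P(m+h,1)=-Ah+o(|h|).
\end{equation}

\emph{Step 3: nonsingularity.} For $\beta\in[0,\pi]$, formula (\ref{A}) gives
$$\big\langle Ae^{i\beta},e^{i\pi G(\beta)}\big\rangle=2\pi\,E\Big[g(m,-V)\sin(\beta-\alpha)\sin\big(\pi G(\beta)-\pi G(\alpha)\big)\Big].$$
The two sines are almost surely nonzero and of the same sign. So the expectation is positive, and $A$ is nonsingular.

On $\{\sigma=1\}$, the function $\psi$ is a continuous function of $\alpha$ with $d\psi=2\pi ie^{i\pi G}dF_-$. Under (D), both $F_+$ and $F_-$ are strictly increasing. If $\langle\psi(X),w\rangle$ were almost surely constant, then $\langle ie^{i\pi G(t)},w\rangle$ would vanish for all $t$, forcing $w=0$. So $\Gamma$ is nonsingular.

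\emph{Step 4: expansion.} Theorem \ref{cons}, (\ref{small}) and (\ref{der}) show that $h_n=\sqrt n(\Mn-m)$ is bounded in probability. Let $\nu^n_\pm(t)$ be the value of $\sqrt n(P_n-P)$ on the sector $\{\alpha\le t,\ \sigma=\pm1\}$. This process converges weakly to a Gaussian process with continuous paths.

The sectors with arbitrary apex form a Donsker class. Translating a sector by $h$ changes it by a set of probability $O(|h|)$, uniformly, because the integrals of $f$ over lines are bounded. By asymptotic equicontinuity and (\ref{shift}), the functions $\tilde F_\pm$ corresponding to $(P_n,\Mn,1)$ satisfy
$$\sqrt n(\tilde F_\pm-F_\pm)=\nu^n_\pm+\kappa^{h_n}_\pm+o_P(1)$$
uniformly on $[0,\pi]$. Every subsequence of the right-hand side has a further subsequence that converges weakly to a process with continuous paths. Step 1 and the functional delta method (van der Vaart and Wellner 1996, Theorem 3.9.4) now give
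$$\sqrt nB_{P_n}(\Mn,1)=L(\nu^n)-Ah_n+o_P(1).$$
The left-hand side tends to zero by (\ref{root}), and $L(\nu^n)=n^{-1/2}\sum_j(\psi(X_j)-E\psi(X))$.
\end{proof}

Consider now the hypothesis $m_0\in\M[P]$. If $P$ is regular and angularly symmetric about $m_0$, then $S=0$ and the hypothesis holds. In that case the $\sigma_{(k)}$ are independent fair signs, which gives Blumen's exact test. Without symmetry, the test can be studentized with no density estimation. Define $\psi$ and $\Gamma$ by (\ref{psi}) at the centre $m_0$, and let $\psi_n$ and $\Gamma_n$ be the same quantities for $P_n$.

\begin{corollary}
Let $P$ be regular and $b_n=B_{P_n}(m_0,1)\in\mathbb R^2$. Put $T_n=n\,b_n^\top\Gamma_n^{-1}b_n$, with $T_n=\infty$ if $\Gamma_n$ is singular. If $m_0\in\M[P]$ and $\Gamma$ is nonsingular, then $T_n$ converges in distribution to $\chi^2_2$. If $m_0\notin\M[P]$, then $T_n\to\infty$ almost surely.
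\end{corollary}

\begin{proof}
The Glivenko--Cantelli theorem gives $\psi_n\to\psi$ uniformly, and hence $\Gamma_n\to\Gamma$, almost surely. If $m_0\in\M[P]$, Step 1 above and Donsker's theorem give $\sqrt n\,b_n\to N_2(0,\Gamma)$. Otherwise $b_n$ converges almost surely to a nonzero vector, by Lemma \ref{stab}.
\end{proof}

Finally, we compare the two medians at elliptical distributions. The inequality below is known for the spatial median standardized by the true shape (Magyar and Tyler 2011). The point here is that the Blumen median attains that bound without estimating a shape.

\begin{corollary}
Let $X=m+\Sigma^{1/2}Y$ satisfy (D), where $\Sigma$ is positive definite and $Y$ is spherically symmetric, and let $\lambda=E|Y|^{-1}$. The asymptotic covariance matrix of $\Mn$ is $2\lambda^{-2}\Sigma$. For every $\theta>0$, that of the sample $d_\theta$-median is at least as large in the positive semidefinite order. The two are equal only if $\Sigma$ is proportional to $\operatorname{diag}(1,1/\theta)$.
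\end{corollary}

\begin{proof}
For $Y$ we have $G(t)=t/\pi$, $\psi(Y)=Z=V$ and $g(0,v)=\lambda/(2\pi)$. So $A=\lambda I/2$ and $\Gamma=I/2$. Theorem \ref{clt} and Proposition \ref{equi}(a) give the first claim.

In the coordinates of $Y$, the $d_\theta$-median has the score $\zeta(y)=Ny/|Ny|$, where $N=\operatorname{diag}(1,\sqrt\theta)\Sigma^{1/2}$. Since the density is bounded, its asymptotic covariance matrix is $J^{-1}E[\zeta\zeta^\top]J^{-\top}$, where $J$ is the expected Jacobian of $\zeta$ (Brown 1983; Chaudhuri 1992). Integration by parts on the circle gives $J=\lambda E[\zeta(V)V^\top]$. Using $E[VV^\top]=I/2$, we obtain
$$J^{-1}E[\zeta\zeta^\top]J^{-\top}-2\lambda^{-2}I=\operatorname{Cov}\big(J^{-1}\zeta(V)-2\lambda^{-1}V\big).$$
This matrix is positive semidefinite. It vanishes only if $\zeta$ agrees with a linear map on the circle. That forces $|Nv|$ to be constant there, which is the stated condition on $\Sigma$.
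\end{proof}

For bivariate normal data $\lambda^2=\pi/2$, so the efficiency relative to the mean is $\pi/4$ for every covariance matrix.

\section{Concluding remarks}

A spatial-type median of a random interval does not need a metric. Replacing angles by their ranks gives an affine equivariant, sign-based median. It is unique and consistently estimated for regular distributions with connected support, and its estimator is asymptotically normal under Assumption (D).

The guaranteed breakdown point is $1/3$ rather than $1/2$. For distributions that give mass to lines, such as those of heavily rounded intervals, we have proved only existence, equivariance and the depth bounds. Lemma \ref{mono} relies on the circular order of the lines through a point, which is specific to the plane. We do not know whether a median with the same properties exists for data with three or more coordinates, such as triangular fuzzy numbers.

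\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arcones MA, Chen Z, Gin\'e E (1994) Estimators related to $U$-processes with applications to multivariate medians: asymptotic normality. Ann Statist 22:1460--1477

Aumann RJ (1965) Integrals of set-valued functions. J Math Anal Appl 12:1--12

Baringhaus L, Gr\"ubel R (2022) The quarter median. arXiv:2206.11763

Bertoluzza C, Corral N, Salas A (1995) On a new class of distances between fuzzy numbers. Mathware Soft Comput 2:71--84

Billard L, Diday E (2003) From the statistics of data to the statistics of knowledge: symbolic data analysis. J Am Stat Assoc 98:470--487

Blanco-Fern\'andez A, Corral N, Gonz\'alez-Rodr\'iguez G (2011) Estimation of a flexible simple linear model for interval data based on set arithmetic. Comput Stat Data Anal 55:2568--2578

Blumen I (1958) A new bivariate sign test. J Am Stat Assoc 53:448--456

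Bohr H (1935) Ein allgemeiner Satz \"uber die Integration eines trigonometrischen Polynoms. Prace Mat-Fiz 43:273--288

Boros E, F\"uredi Z (1984) The number of triangles covering the center of an $n$-set. Geom Dedicata 17:69--77

Brown BM (1983) Statistical uses of the spatial median. J R Stat Soc Ser B 45:25--30

Brown BM, Hettmansperger TP, Nyblom J, Oja H (1992) On certain bivariate sign tests and medians. J Am Stat Assoc 87:127--135

Bukh B, Matou\v sek J, Nivasch G (2010) Stabbing simplices by points and flats. Discrete Comput Geom 43:321--338

Chaudhuri P (1992) Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. Ann Statist 20:897--916

Donoho DL, Huber PJ (1983) The notion of breakdown point. In: A Festschrift for Erich L. Lehmann. Wadsworth, Belmont, pp 157--184

D'Urso P, Giordani P (2006) A robust fuzzy $k$-means clustering model for interval valued data. Comput Stat 21:251--269

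Favard J (1936) Application de la formule sommatoire d'Euler \`a la d\'emonstration de quelques propri\'et\'es extr\'emales des int\'egrales des fonctions p\'eriodiques ou presque-p\'eriodiques. Mat Tidsskr B:81--94

Hettmansperger TP, Randles RH (2002) A practical affine equivariant multivariate median. Biometrika 89:851--860

Hodges JL, Lehmann EL (1963) Estimates of location based on rank tests. Ann Math Statist 34:598--611

Huber PJ (1967) The behavior of maximum likelihood estimates under nonstandard conditions. In: Proc Fifth Berkeley Symp Math Statist Probab 1, pp 221--233

Liu RY (1990) On a notion of data depth based on random simplices. Ann Statist 18:405--414

Magyar A, Tyler DE (2011) The asymptotic efficiency of the spatial median for elliptically symmetric distributions. Sankhy\=a B 73:165--192

Mass\'e J-C (2002) Asymptotics for the Tukey median. J Multivar Anal 81:286--300

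Montenegro M, Casals MR, Colubi A, Gil MA (2008) Testing `two-sided' hypothesis about the mean of an interval-valued random set. In: Soft Methods for Handling Variability and Imprecision. Springer, Heidelberg, pp 133--139

Niinimaa A, Oja H, Tableman M (1990) The finite-sample breakdown point of the Oja bivariate median and of the corresponding half-samples version. Stat Probab Lett 10:325--328

Nolan D (1999) On min-max majority and deepest points. Stat Probab Lett 43:325--333

Oja H (1983) Descriptive statistics for multivariate distributions. Stat Probab Lett 1:327--332

Oja H (2010) Multivariate Nonparametric Methods with R. Springer, New York

Oja H, Nyblom J (1989) Bivariate sign tests. J Am Stat Assoc 84:249--259

Rado R (1946) A theorem on general measure. J London Math Soc 21:291--300

Sinova B, Gonz\'alez-Rodr\'iguez G, Van Aelst S (2013) An alternative approach to the median of a random interval using an $L^2$ metric. In: Synergies of Soft Computing and Statistics for Intelligent Data Analysis. Springer, Heidelberg, pp 273--281

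Sinova B, Van Aelst S (2014) On the consistency of a spatial-type interval-valued median for random intervals. arXiv:1411.7694

Tukey JW (1975) Mathematics and the picturing of data. In: Proc International Congress of Mathematicians, Vancouver, vol 2, pp 523--531

van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer, New York

\endgroup
\end{document}
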